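# When topology forces the overestimation of local intrinsic dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the sign of the bias of local intrinsic dimensionality (LID) estimators, for data drawn from a smooth positive density on a closed submanifold of Euclidean space. We ask which manifolds admit some embedding and some density for which the leading term of the bias is nowhere positive. The question is answered for all closed connected manifolds of dimension at most three, and for all orientable ones of dimension four. The only such manifolds are the spheres $S^2$, $S^3$ and $S^4$, the connected sums of copies of $S^1\times S^3$, the product $S^2\times S^2$, and the complex projective plane. On every other manifold in this range, including the rotation group $SO(3)$, small neighborhoods overestimate the dimension throughout an open region. In dimension at most three, the excess has a universal lower bound in terms of the radius of the data.

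**Keywords** Intrinsic dimension · Estimation bias · Manifold learning · Second fundamental form · Minimal hypersurfaces

## 1 Introduction

Methods for search, outlier detection and manifold learning often rely on local estimates of intrinsic dimensionality. Among the most widely used are the maximum likelihood estimator (MLE) of Levina and Bickel (2004) and the extreme-value-theoretic estimators of Amsaleg et al. (2018), which fit a power law to the distances from a query point to its nearest neighbors. The power law holds only in the limit of small distances, and so the estimates are biased.

In their experiments, Amsaleg et al. (2018, Sects. 6.2 and 6.4) found that the direction of the error varies with the shape of the data. Estimates were too low for a sphere and for cubes, and tended to be too high for non-convex curved sets. The shape of a dataset, however, depends on the choice of features, and the bias also depends on the sampling density. One might therefore expect that overestimation could always be removed by a suitable representation and sampling scheme. We ask whether this is so, and find that in low dimensions it is possible only for a short list of manifolds.

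The local form of the bias is known. Karp and Pinsky (1989) expanded the volume of a small Euclidean ball within a submanifold. Dutta et al. (2026) give the expansion with a density, and use it to correct the averaged MLE. Our concern is with the global constraints on the coefficient in this expansion.

For uniform densities, a non-positive coefficient amounts to a pointwise pinching condition on the second fundamental form. Such conditions are well studied (Lawson and Simons 1973; Gu and Xu 2012; Onti and Vlachos 2022; Vlachos 2026). That literature contains sphere theorems for the uniform case, as well as the link with isotropic curvature and the borderline Kähler examples in dimension four. With an arbitrary density, the embedding need not satisfy the pinching condition, and these theorems do not apply. In dimension three, the spectral Bonnet–Myers theorem of Antonelli and Xu (2024) would show that a strictly negative coefficient forces a finite fundamental group, which does not decide the case of $SO(3)$. Topological lower bounds on a different quantity, the normal curvature, are due to Petrunin (2024) and Chodosh and Li (2026).

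The contributions of this paper, all for smooth closed manifolds and smooth positive densities, are as follows:

- A classification of the manifolds of dimension $d\le4$ (orientable if $d=4$) on which the leading bias can be made everywhere negative, and of those on which it can be made everywhere non-positive.
- A lower bound on the largest bias coefficient of every other manifold with $d\le 3$, independent of the density and of the representational dimension.
- A descent principle, by which upper bounds on the coefficient pass to suitable hypersurfaces. It extends the lower bound to a class of manifolds with $d\le7$.
- A construction showing that for $d\geq 3$, the dataset average of the coefficient can be negative on any manifold. The obstruction is therefore a property of the LID profile.

Section 2 introduces the bias coefficient and states the main results. The obstructions are proved in Sects. 3, 4 and 5, and the matching examples are built in Sect. 6. Section 7 lists some open cases.

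## 2 Local intrinsic dimension on manifolds

### 2.1 The bias coefficient

A *data model* $(M,f)$ consists of a smooth, closed, connected $d$-manifold $M$ embedded in some $\mathbb R^D$, and a smooth probability density $f>0$ with respect to its volume. For $x\in M$, let $F_x(r)$ be the probability of the Euclidean ball of radius $r$ about $x$. Following Houle (2013), the local intrinsic dimension at distance $r$ is
$$\mathrm{ID}_x(r)=\frac{rF_x'(r)}{F_x(r)} .$$

We write $g$ for the induced metric, $\Delta=\operatorname{div}\nabla$ for its Laplacian, $A$ for the vector-valued second fundamental form, and $H=\operatorname{tr}A$. The Gauss equation reads
$$R_{ijkl}=\langle A_{ik},A_{jl}\rangle-\langle A_{il},A_{jk}\rangle .$$
The sectional curvatures are $K_{ij}=R_{ijij}$, and the scalar curvature is $\mathrm{Sc}=|H|^2-|A|^2$.

**Definition 1** The *bias coefficient* of $(M,f)$ is the function
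$$b=\frac{4\Delta f}{f}-W,\qquad\text{where } W=|H|^2-2|A|^2=\mathrm{Sc}-|A|^2 .$$

With $h=2\ln f$, this can be written as
$$b=2\Delta h+|\nabla h|^2+|A|^2-\mathrm{Sc}. \tag{1}$$
The definition also makes sense when $M$ is only immersed and $f$ is not normalized. We then speak of an *immersed model*. All our obstructions are proved for immersed models, so that they can be applied to finite covers.

**Lemma 1** (cf. Karp and Pinsky 1989; Dutta et al. 2026) *For a data model, uniformly in $x$ as $r\to0$,*
$$\mathrm{ID}_x(r)=d+\frac{b(x)}{4(d+2)}\,r^2+O(r^4).$$

*Proof* Near $x$, the manifold is the graph over $T_xM$ of $\frac12A(y,y)+O(|y|^3)$, with volume element $\rho(y)=1+\frac12\sum_i|A(y,e_i)|^2+O(|y|^3)$. For a unit vector $\theta$, the point above $t\theta$ is at distance $r$ from $x$ when
$$t=t(r,\theta)=r-\tfrac18|A(\theta,\theta)|^2r^3+O(r^4).$$
This function extends smoothly across $r=0$, with $t(-r,-\theta)=-t(r,\theta)$. Consequently
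$$\frac{F_x(r)}{r^d}=\int_{S^{d-1}}\Big(\frac tr\Big)^d\int_0^1(f\rho)(ut\theta)\,u^{d-1}\,du\,d\theta$$
is smooth and even in $r$. The mean of $|A(\theta,\theta)|^2$ over $\theta$ is $(|H|^2+2|A|^2)/(d(d+2))$. The ratio of the coefficient of $r^2$ to the constant term is therefore
$$\frac{\Delta f/f+|A|^2}{2(d+2)}-\frac{|H|^2+2|A|^2}{8(d+2)}=\frac{b}{8(d+2)} .$$
Logarithmic differentiation gives the claim, and compactness gives uniformity. □

### 2.2 Estimation

Let $x_1\le\dots\le x_k$ be the $k\ge3$ smallest distances from $x$ to $n$ independent samples. We call an estimator *monotone* if it is a non-decreasing function of the ratios $x_i/x_k$. The MLE, method-of-moments and generalized expansion dimension estimators of Amsaleg et al. (2018), with threshold $x_k$, are monotone. We normalize the MLE so that it is unbiased under an exact power law:
$$\widehat{\mathrm{ID}}=(k-2)\Big/\sum_{i<k}\ln\frac{x_k}{x_i}.$$

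**Lemma 2** *Condition on $x_k=w$, with $w$ sufficiently small. If $b(x)>0$, every monotone estimator is stochastically at least as large as under the exact power law of dimension $d$. If $b(x)<0$, the order is reversed. Moreover, for some $c_{d,k}>0$, uniformly in $x$,*
$$\mathrm E\big[\widehat{\mathrm{ID}}\mid x_k=w\big]=d+c_{d,k}\,b(x)\,w^2+O(w^4).$$

*Proof* Put the $k-1$ nearer distances in random order, and let $L_i=\ln(w/x_i)$. The variables
$$E_i=\ln\frac{F_x(w)}{F_x(x_i)}=\int_{x_i}^w\mathrm{ID}_x(t)\,\frac{dt}{t}$$
are independent standard exponentials. The exact power law would give $L_i=E_i/d$. By Lemma 1 we have $L_i\le E_i/d$ if $b(x)>0$, and $L_i\ge E_i/d$ if $b(x)<0$. This proves the comparison.

The same lemma gives
$$dL_i=E_i-\frac{b(x)w^2}{8(d+2)}\big(1-e^{-2E_i/d}\big)+O(w^4E_i).$$
Let $Y=\sum_iE_i$ and $Z=\sum_i(1-e^{-2E_i/d})\le 2Y/d$. We sum over $i$, invert, and use $\mathrm E[1/Y]=1/(k-2)$. The expansion follows, with $c_{d,k}=d(k-2)\,\mathrm E[Z/Y^2]/(8(d+2))$. □

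### 2.3 Main results

Let $\#_m(S^1\times S^3)$ denote the connected sum of $m$ copies of $S^1\times S^3$, with $m=0$ standing for $S^4$.

**Theorem 1** *Let $M$ be a closed connected manifold of dimension $1\le d\le4$, assumed orientable if $d=4$.*

1. *$M$ carries a data model with $b<0$ everywhere if and only if it is diffeomorphic to $S^3$ or to $\#_m(S^1\times S^3)$ for some $m\ge0$.*
2. *$M$ carries a data model with $b\le0$ everywhere if and only if it is diffeomorphic to one of these manifolds, or to $S^2$, $S^2\times S^2$ or $\mathbb{CP}^2$.*

**Theorem 2** *There is an absolute constant $c>0$ such that an immersed model contained in a ball of radius $R$ satisfies*
$$\max_M b\ \ge\ c/R^2$$
*in each of the following cases:*

1. *$d\le3$, and $M$ is not diffeomorphic to $S^2$ or $S^3$;*
2. *$4\le d\le7$, and $M$ is oriented and has a map of degree one to $N\times (S^1)^{d-3}$, where $N$ is a closed connected oriented 3-manifold other than $S^3$.*

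**Corollary 1** *Let $M$ be covered by Theorem 2, or be an orientable 4-manifold not listed in Theorem 1. For every data model on $M$ and every fixed $k\ge3$, there are a non-empty open set $U\subset M$ and $\eta>0$ such that, for all large $n$,*
$$\mathrm E\big[\widehat{\mathrm{ID}}\big]\ge d+\eta\, n^{-2/d}\quad\text{at every query point of }U.$$

*Proof* We have $\max b>0$. Take $U=\{b>\frac12\max b\}$. By Lemma 2, there is $r_0>0$ such that the conditional bias on $U$ is at least a fixed positive multiple of $x_k^2$ whenever $x_k\le r_0$. For small $\delta$, the event $x_k\ge\delta n^{-1/d}$ has probability at least $1/2$. The event $x_k>r_0$ has exponentially small probability, and on it the estimator is non-negative. □

As an example, the orientations of a rigid object form the manifold $SO(3)\cong\mathbb{RP}^3$. With its round geodesic distance and the uniform density, $\mathrm{ID}_x(r)=r\sin^2r/\int_0^r\sin^2t\,dt<3$ at every point, for all small $r$. By Theorem 2, no smooth Euclidean embedding shares this property, whatever the smooth positive density.

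## 3 Dimensions one, two and three

In this section we prove the first case of Theorem 2. A bar denotes an average with respect to volume or arc length. For a closed $d$-manifold immersed in a ball of radius $R$ about the origin, we can average the identity $\frac12\Delta|x|^2=d+\langle x,H\rangle$ to obtain
$$\overline{|H|^2}\ge d^2/R^2 . \tag{2}$$

### 3.1 Curves and surfaces

Since $\int\Delta f/f=\int|\nabla f|^2/f^2\ge0$, we always have $\overline b\ge-\overline W$. For a curve, $W=-|H|^2$, and so $\overline b\ge1/R^2$.

For a surface, $W=-2|A^\circ|^2$, where $A^\circ$ is the trace-free part of $A$. Hence $b$ cannot be negative everywhere. We also have $W=2\,\mathrm{Sc}-|H|^2$, so the Gauss–Bonnet theorem gives
$$\int b\ge\int|H|^2-8\pi\chi(M).$$
Every closed immersed surface satisfies $\int|H|^2\ge16\pi$ (Chen 1971). If $M$ is not a sphere, then $\chi(M)\le1$, and therefore $\overline b\ge\frac12\overline{|H|^2}\ge2/R^2$.

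### 3.2 Shortest weighted loops

Now let $d=3$, and suppose that $M$ is not diffeomorphic to $S^3$. By the Poincaré conjecture, proved by Perelman (see Morgan and Tian 2007), $M$ is not simply connected. Let $\gamma$ minimize $\int f^2\,ds=\int e^h\,ds$ among non-contractible loops. It is a smooth closed geodesic of the metric $f^4g$.

The product $bR^2$ is scale invariant, so we may assume that $\gamma$ has Euclidean length $2\pi$. We parametrize it by arc length. Let $T=\gamma'$, and let $\kappa=|T'|$ be its curvature in $\mathbb R^D$. Let $P$ be the bundle of planes orthogonal to $T$ in $TM$, with its induced connection. For an orthonormal frame $e_1,e_2$ of $P$, put
$$\mu=|A(T,e_1)|^2+|A(T,e_2)|^2 .$$

The following second variation argument follows Shen and Ye (1997). What matters here is that the terms left over combine into the full Euclidean curvature of the loop.

**Lemma 3** *On an interval of length $2\pi$, let the frame $e_1,e_2$ rotate at a constant rate $\omega$ relative to a parallel frame. Let $\psi$ be a smooth function such that each $\psi e_j$ takes the same value at both ends. Then*
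$$\int 4\psi'^2+\psi^2\big(4\omega^2+b-\kappa^2-2\mu\big)\,ds\ \ge\ 0 . \tag{3}$$

*Proof* By the first variation, $\xi=\nabla_TT$ is the component of $\nabla h$ in $P$. Hence
$$|\nabla h|^2=h'^2+|\xi|^2,\qquad \nabla^2h(T,T)=h''-|\xi|^2 .$$
The second variation along a continuous, piecewise smooth section $V$ of $P$ is
$$\int e^h\Big(|\nabla^P_TV|^2-R(T,V,T,V)+\nabla^2h(V,V)-\langle\xi,V\rangle^2\Big)ds\ \ge 0 .$$
Adding the inequalities for $V=\varphi e_1$ and $V=\varphi e_2$ gives
$$\int e^h\Big(2\varphi'^2+\varphi^2\big(2\omega^2-\mathrm{Ric}(T,T)+\Delta h-h''\big)\Big)ds\ge0 .$$
Set $\varphi=e^{-h/2}\psi$. Then
$$e^h\big(2\varphi'^2-\varphi^2h''\big)=2\psi'^2+\tfrac12\psi^2h'^2-(\psi^2h')',$$
and the last term integrates to zero. After multiplying by two, we obtain
$$\int4\psi'^2+\psi^2\Big(4\omega^2+2\Delta h+|\nabla h|^2-2\,\mathrm{Ric}(T,T)-|\xi|^2\Big)ds\ge0 .$$
In dimension three, $2\,\mathrm{Ric}(T,T)=\mathrm{Sc}-2K_{12}$. By the Gauss equation,
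$$2K_{12}\le|A_{11}|^2+|A_{22}|^2+2|A_{12}|^2=|A|^2-|A(T,T)|^2-2\mu .$$
Since $\kappa^2=|\xi|^2+|A(T,T)|^2$, the claim follows from (1). □

### 3.3 The lower bound

Let $\beta=\max b$. We apply Lemma 3 twice. The first application shows that if $\beta$ is small, then $\gamma$ is nearly a round circle. The second shows that such a loop cannot be minimizing.

*Step 1.* Take $\omega=0$ and $\psi(s)=\sin\frac{s-s_0}2$ on $[s_0,s_0+2\pi]$. Averaging (3) over $s_0$ yields
$$\overline{\kappa^2}+2\overline\mu\le1+\beta . \tag{4}$$
The unit vector $T$ has mean zero, so $\overline{\kappa^2}\ge1$ by Wirtinger's inequality. In particular, $\beta\ge0$. By (2) applied to $\gamma$, we have $1/R^2\le1+\beta$, and thus $\beta R^2\ge\beta/(1+\beta)$. It remains to bound $\beta$ below by a positive absolute constant.

*Step 2.* Suppose that $\beta$ is small. All implied constants below are absolute, and in particular independent of $D$. Decompose $T=\sum_{j\ge1}T_j$ into Fourier harmonics. By (4),
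$$\sum_{j\ge2}(j^2-1)\,\overline{|T_j|^2}\le\beta,\qquad \overline\mu\le\beta/2 .$$
Thus $T-T_1$ is $O(\sqrt\beta)$ in the Sobolev norm $H^1$, and hence also uniformly. Since $|T|=1$, the Gram matrix of the two coefficient vectors of $T_1$ is $I+O(\sqrt\beta)$. There are therefore orthonormal vectors $u_1,u_2$ such that $T_*=u_1\cos s+u_2\sin s$ satisfies
$$\|T-T_*\|_{H^1}=O(\sqrt\beta).$$

Define a skew-symmetric matrix $\Omega(s)$ by $\Omega v=\langle T,v\rangle T'-\langle T',v\rangle T$, and define $\Omega_*$ from $T_*$ in the same way. The matrix $\Omega_*$ is constant, and generates the unit-speed rotation of the plane of $u_1,u_2$. Thus
$$\exp(2\pi\Omega_*)=I,\qquad\int_0^{2\pi}\|\Omega-\Omega_*\|\,ds=O(\sqrt\beta).$$
A parallel unit section $e$ of $P$, regarded as a vector in $\mathbb R^D$, satisfies $e'=\Omega e+A(T,e)$. Differentiating $\exp(-s\Omega_*)e(s)$, we find
$$|e(2\pi)-e(0)|\le\int_0^{2\pi}\big(\|\Omega-\Omega_*\|+\sqrt\mu\big)\,ds=O(\sqrt\beta).$$
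For small $\beta$, the holonomy of $P$ is therefore a rotation through an angle $O(\sqrt\beta)$. It follows that some frame with $\omega=O(\sqrt\beta)$ closes up. With this frame and $\psi=1$, inequality (3) gives
$$1\le\overline{\kappa^2}\le4\omega^2+\beta=O(\beta).$$
This is impossible when $\beta$ is below an absolute constant. The first case of Theorem 2 is proved. □

## 4 Descent to hypersurfaces

Schoen and Yau (1979) showed that stable minimal hypersurfaces inherit a form of positive scalar curvature. In the weighted version of their computation, one gains the squared norm of the second fundamental form of the hypersurface. This is exactly what is needed to pay for the additional bending of the hypersurface in $\mathbb R^D$.

**Lemma 4** *Let $(M,f)$ be an immersed model. Let $\Sigma\subset M$ be a closed connected two-sided hypersurface that is a stable critical point of $\int_\Sigma f^2$. Then $\Sigma$ carries a smooth positive density whose bias coefficient satisfies $b_\Sigma\le b$ at every point of $\Sigma$.*

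*Proof* Let $\nu$ be the unit normal of $\Sigma$ in $M$, let $B=\nabla\nu|_{T\Sigma}$, and write $h_\nu=\langle\nabla h,\nu\rangle$. Criticality means that $\operatorname{tr}B=-h_\nu$. Consequently
$$\Delta_\Sigma h+\nabla^2h(\nu,\nu)=\Delta h+h_\nu^2,\qquad \mathrm{Sc}_\Sigma=\mathrm{Sc}-2\,\mathrm{Ric}(\nu,\nu)+h_\nu^2-|B|^2 .$$
Stability means that $\int_\Sigma e^h(|\nabla\varphi|^2+q\varphi^2)\ge0$ for all $\varphi$, where
$$q=\nabla^2h(\nu,\nu)-\mathrm{Ric}(\nu,\nu)-|B|^2 .$$
If $e^\ell$ is the positive first eigenfunction of this form, then
$$\Delta_\Sigma\ell+|\nabla\ell|^2+\langle\nabla h,\nabla\ell\rangle\le q .$$
We give $\Sigma$ a density proportional to $e^{(h+\ell)/2}$, and compute
$$\begin{aligned}2\Delta_\Sigma(h+\ell)+|\nabla^\Sigma(h+\ell)|^2&\le2\Delta_\Sigma h+|\nabla h|^2-h_\nu^2+2q\\&=2\Delta h+|\nabla h|^2+\mathrm{Sc}_\Sigma-\mathrm{Sc}-|B|^2 .\end{aligned}$$
The second fundamental form of $\Sigma$ in $\mathbb R^D$ is the orthogonal sum of $A|_{T\Sigma}$ and $-B\,\nu$. Its squared norm is thus at most $|A|^2+|B|^2$. The claim follows from (1). □

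**Lemma 5** *Let $(M,f)$ be an oriented immersed model in a ball of radius $R$, with $3\le d\le7$ and $\max b<c/R^2$, where $c$ is the constant obtained in Sect. 3. For any $\alpha_1,\dots,\alpha_{d-3}\in H^1(M;\mathbb Z)$, the class*
$$(\alpha_1\smile\dots\smile\alpha_{d-3})\frown[M]\in H_3(M;\mathbb Z)$$
*is an integer combination of classes of embedded 3-spheres.*

*Proof* For $d=3$, this is the result of Sect. 3. For $d>3$, minimize area in the class $\alpha_1\frown[M]$ with respect to the metric $f^{4/(d-1)}g$. Since $d\le7$, the minimizer is an integer combination of smooth, closed, oriented, embedded hypersurfaces (Federer 1969). Each is stable for $\int f^2$. By Lemma 4, each satisfies the hypotheses in dimension $d-1$. We conclude by induction, using the restrictions of $\alpha_2,\dots,\alpha_{d-3}$. □

*Proof of the second case of Theorem 2* Suppose that $\max b<c/R^2$. Apply Lemma 5 to the classes pulled back from the circle factors, and push forward to $N$. This expresses $[N]$ as an integer combination of images of $[S^3]$. Every map $S^3\to N$ lifts to the universal cover, so its degree is zero if $\pi_1(N)$ is infinite, and divisible by $|\pi_1(N)|$ otherwise. Hence $N$ is simply connected, and so $N\cong S^3$, a contradiction. □

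## 5 Dimension four

Throughout this section, $(M,f)$ is an oriented immersed model with $d=4$ and $b\le0$. We show that $M$ is one of the manifolds listed in Theorem 1.

### 5.1 Isotropic curvature

The *isotropic curvature* of an orthonormal frame $e_1,\dots,e_4$ is
$$\mathcal I=K_{13}+K_{14}+K_{23}+K_{24}-2R_{1234}.$$
It is the value, on the unit 2-form $(e^{12}+e^{34})/\sqrt2$, of the curvature term in Bochner's formula. On the bundles $\Lambda^\pm$ of self-dual and anti-self-dual forms, this term is $\mathcal R^\pm=\frac13\mathrm{Sc}-2\,\mathrm{Weyl}^\pm$. We use two results from the theory of Ricci flow.

**Theorem 3** (Chen, Tang and Zhu 2012) *A closed connected 4-manifold with $\mathcal I>0$ on all frames is diffeomorphic to a connected sum of manifolds of the forms $S^4$, $\mathbb{RP}^4$ and $(S^3\times\mathbb R)/G$, where $G$ is a discrete cocompact group of isometries acting freely.*

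**Theorem 4** (Hamilton 1997; Brendle and Schoen 2008) *On a closed 4-manifold, the Ricci flow preserves the condition $\mathcal I\ge0$. Under this condition, at each positive time the set of frames with $\mathcal I=0$ is invariant under parallel transport.*

**Lemma 6** *Given an orthonormal frame, let $J$ be the complex structure with $Je_1=e_2$ and $Je_3=e_4$, and let $A^J=A(J\cdot,J\cdot)$. The isotropic curvature of the corresponding frame for the metric $\tilde g=f^2g$ satisfies*
$$f^2\,\tilde{\mathcal I}=-\tfrac12b+\tfrac14|A-A^J|^2 .$$

*Proof* Put $Q=\langle A_{11}+A_{22},A_{33}+A_{44}\rangle-2\sum_{i\le2<j}|A_{ij}|^2$. The Gauss equation and the definition of $W$ give
$$\begin{aligned}\mathcal I&=Q+|A_{13}-A_{24}|^2+|A_{14}+A_{23}|^2,\\ \tfrac12W&=Q-\tfrac12|A_{11}-A_{22}|^2-2|A_{12}|^2-\tfrac12|A_{33}-A_{44}|^2-2|A_{34}|^2 .\end{aligned}$$
The difference $\mathcal I-\frac12W$ is exactly $\frac14|A-A^J|^2$. In dimension four, the conformal change of curvature gives $f^2\tilde{\mathcal I}=\mathcal I-2\Delta f/f$. □

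Thus $\tilde{\mathcal I}\ge0$, with strict inequality if $b<0$.

### 5.2 The positive case

**Lemma 7** *If $M$ admits a metric with $\mathcal I>0$, then $M\cong\#_m(S^1\times S^3)$ for some $m\geq 0$.*

*Proof* The summands in Theorem 3 are orientable, so $\mathbb{RP}^4$ does not occur. Consider a summand $(S^3\times\mathbb R)/G$. Let $\Gamma\subset G$ be the finite subgroup acting trivially on $\mathbb R$, and let $G_0$ be the subgroup, of index at most two, acting on $\mathbb R$ by translations. Then $N_0=(S^3\times\mathbb R)/G_0$ fibers over the circle with fiber $S^3/\Gamma$.

A cover $M_0$ of $M$, of degree at most two, has $N_0$ as a summand. Collapsing the other summands gives a map $M_0\to N_0$ of degree one. Apply Lemma 5 to $M_0$ and the class pulled back from the circle. It shows that the class of the fiber, which has infinite order in $H_3(N_0;\mathbb Z)$, is an integer combination of images of $[S^3]$. A map $S^3\to N_0$ lifts to $S^3\times\mathbb R$, so it represents a multiple of $|\Gamma|$ times the fiber. Hence $\Gamma$ is trivial.

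An element of $G$ that reflects $\mathbb R$ would now have order two. Having no fixed point, it would act on $S^3$ antipodally, and would thus reverse the orientation of $S^3\times\mathbb R$. So $G$ is infinite cyclic, and the summand is the mapping torus of an element of $SO(4)$. This is $S^1\times S^3$. □

### 5.3 The borderline case

The argument below is a conformal counterpart of the classification by Ferus (1980) of Kähler submanifolds with $A=A^J$.

**Lemma 8** *If $M$ admits no metric with $\mathcal I>0$, then $M\cong S^2\times S^2$ or $M\cong\mathbb{CP}^2$.*

*Proof* Run the Ricci flow from $\tilde g$ for a short time. By Theorem 4, for one of the two orientations, the kernel of $\mathcal R^+$ is a non-zero parallel subbundle of the rank-three bundle $\Lambda^+$.

If the kernel is all of $\Lambda^+$, the scalar curvature vanishes at that time. It is non-negative at all times and satisfies $\partial_t\mathrm{Sc}=\Delta\mathrm{Sc}+2|\mathrm{Ric}|^2$, so the Ricci curvature also vanishes. Both $\mathcal R^\pm$ are non-negative with trace zero, so the metric is flat. Then $M$ is finitely covered by a torus, contradicting Theorem 2.

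Hence the kernel or its orthogonal complement is a parallel line bundle. Some cover $M'$ of degree at most two therefore carries a non-zero parallel 2-form, and $H^2(M';\mathbb R)\neq0$.

We now return to the metric $\tilde g$, lifted to $M'$. There is a non-zero harmonic 2-form that is self-dual or anti-self-dual. By Bochner's formula it is parallel and lies in the kernel of the curvature term. It defines a Kähler structure $J$, and the frames adapted to $J$ have $\tilde{\mathcal I}=0$. Lemma 6 then gives $A=A^J$.

By the Gauss equation, the Ricci tensor of $g$ is $J$-invariant. So is that of the Kähler metric $\tilde g$. Let $z$ be the restriction of an affine function on $\mathbb R^D$. Its Hessian $\nabla^2z$ is a component of $A$, and is also $J$-invariant. Modulo multiples of $g$, the conformal change formulas read
$$\mathrm{Ric}\equiv\widetilde{\mathrm{Ric}}+2f^{-1}\tilde\nabla^2f,\qquad\tilde\nabla^2(fz)\equiv f\,\nabla^2z+z\,\tilde\nabla^2f .$$
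Thus $\tilde\nabla^2(fz)$ is $J$-invariant, which means that $J\tilde\nabla(fz)$ is a holomorphic Killing field. As $z$ varies, these fields span every tangent space, because $d(fz)-z\,df=f\,dz$.

It follows that $M'$ is a compact homogeneous Kähler manifold. Such a manifold is the Kähler product of a flat torus and a flag manifold (Matsushima 1957). The component of a Killing field along the torus is parallel, and each of our fields vanishes where $fz$ is largest. The torus factor is therefore trivial. So $(M',\tilde g)$ is $\mathbb{CP}^2$ or a product of two round spheres.

Suppose finally that $M'\ne M$. The deck transformation is then an isometric involution without fixed points that preserves every function $fz$. There is none on $\mathbb{CP}^2$, whose Euler characteristic is odd. On $S^2\times S^2$, an isometric involution that exchanges the factors has fixed points. The deck transformation must therefore preserve the factors and be antipodal on one of them, say the first. The potentials of Killing fields have the form $(p,p')\mapsto a_0+\langle a,p\rangle+\langle a',p'\rangle$, and the invariant ones have $a=0$. Their differentials do not span, a contradiction. □

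## 6 Constructions

### 6.1 Basic examples

With the uniform density, the unit sphere $S^d$ has $b=-d(d-2)$. The coefficient is additive under products. For products of unit spheres, this gives $b=-2$ on $S^1\times S^3$ and $b=0$ on $S^2\times S^2$.

Embed $\mathbb{CP}^2$ as the set of matrices $uu^*$, with $u\in\mathbb C^3$ a unit vector. The squared distance between $uu^*$ and $vv^*$ is $2(1-|\langle u,v\rangle|^2)$. For uniform $v$, the variable $1-|\langle u,v\rangle|^2$ has distribution function $t^2$. Thus $F_x(r)=r^4/4$ for $r\le\sqrt2$, and $b=0$.

### 6.2 Connected sums

Consider the quadratic form
$$\mathcal E_M(v)=\int_M4|\nabla v|^2+Wv^2=\int_M4f^2|\nabla(v/f)|^2-bv^2 .$$
If some density has $b<0$, then $\mathcal E_M$ is positive definite. Conversely, if $\mathcal E_M$ is positive definite, its normalized first eigenfunction is a density with $b<0$.

For $d\ge3$ we have
$$\mathcal E_M(v)=\frac{d-2}{d-1}\int_M\frac{4(d-1)}{d-2}|\nabla v|^2+\Big(\mathrm{Sc}-\frac d{d-2}|A^\circ|^2\Big)v^2 .$$
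The conformal Laplacian and $A^\circ$ are both conformally covariant. For a Möbius transformation $\iota$ with local scale factor $\lambda$, and for compactly supported $v$, it follows that
$$\mathcal E_{\iota(M)}(v)=\mathcal E_M\big(\lambda^{(d-2)/2}\,v\circ\iota\big). \tag{5}$$
This permits an embedded version of the gluing used by Kobayashi (1987) for the Yamabe invariant.

**Lemma 9** *If two manifolds of the same dimension $d\ge3$ carry data models with $b<0$, then so does a connected sum of them.*

*Proof* We first flatten each manifold near a point. Write it locally as the graph of $\phi(y)=O(|y|^2)$, and replace $\phi$ by $\chi(y/\delta)\phi(y)$, where $\chi$ is smooth, vanishes for $|y|\le1$, and equals one for $|y|\ge2$. As $\delta\to0$, the metric converges uniformly, while $W$ stays bounded and changes only on a set of volume $O(\delta^d)$. By the Hölder and Sobolev inequalities, $\mathcal E(v)$ changes by $o(1)\|v\|_{H^1}^2$. The form therefore remains positive definite.

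After similarities, we may assume that $M_1,M_2\subset\mathbb R^D$ both meet the unit ball exactly in the unit disc of $\mathbb R^d$. By coercivity and Hardy's inequality, there is $\eta>0$ such that
$$\mathcal E_{M_i}(v)\ge\eta\int v^2/|x|^2,\qquad i=1,2 .$$
Let $\iota(x)=\varepsilon x/|x|^2$. Since $|\iota(x)|=\lambda|x|$, identity (5) shows that the same inequality holds for compactly supported functions on $M_2^\varepsilon=\iota(M_2\setminus\{0\})$. The set
$$M_\varepsilon=\big(M_1\cap\{|x|\ge\varepsilon\}\big)\cup\big(M_2^\varepsilon\cap\{|x|\le1\}\big)$$
is an embedded connected sum. Its two parts overlap in the flat annulus $\varepsilon\le|x|\le1$.

Let $\theta$ increase from $0$ to $\pi/2$ across this annulus, linearly in $\ln|x|$, and be constant on either side. Then
$$\begin{aligned}\mathcal E_{M_\varepsilon}(v)&=\mathcal E_{M_1}(v\sin\theta)+\mathcal E_{M_2^\varepsilon}(v\cos\theta)-4\int|\nabla\theta|^2v^2\\&\ge\Big(\eta-\frac{\pi^2}{\ln^2\varepsilon}\Big)\int_{M_\varepsilon}\frac{v^2}{|x|^2}.\end{aligned}$$
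For small $\varepsilon$, this is positive whenever $v\ne0$. □

*Proof of Theorem 1* The examples of Sect. 6.1 and Lemma 9 provide all the required models. For $d\le3$, necessity in both parts was shown in Sect. 3. For $d=4$, necessity in the first part follows from Lemmas 6 and 7, and in the second part from Lemmas 7 and 8. □

### 6.3 Averages and profiles

In the construction above, let $M_1$ be a flattened sphere with $\int W>0$, and let $M_2$ be any closed connected manifold of the same dimension $d\ge3$, flattened near a point. Then $M_\varepsilon\cong M_2$, and the inserted piece contributes only $O(\varepsilon^{d-2})$ to $\int W$. With the uniform density, $\overline b<0$ for small $\varepsilon$. The dataset average of the coefficient can thus be negative on every such manifold, even when Theorems 1 and 2 force a region of overestimation.

## 7 Conclusion

For smooth closed manifolds of dimension at most four, orientable in dimension four, we have determined when a choice of features and of sampling density can remove the leading-order overestimation of LID. Outside a short list of manifolds, it cannot. A region of estimates slightly above $d$ may therefore reflect the topology of the data, even in the absence of noise or outliers.

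Several cases remain open. For non-orientable 4-manifolds, our arguments show that the orientable double cover must appear in Theorem 1, but they do not decide the case of $\mathbb{RP}^4$. We have not determined the best constant in Theorem 2; the product of a unit circle with a small 2-sphere shows that it is at most one. In higher dimensions no comparably short list can exist, since the product of any closed manifold with a sufficiently small 3-sphere has $b<0$.

## References

- Amsaleg L, Chelly O, Furon T, Girard S, Houle ME, Kawarabayashi K, Nett M (2018) Extreme-value-theoretic estimation of local intrinsic dimensionality. *Data Min Knowl Disc* 32:1768–1805
- Antonelli G, Xu K (2024) New spectral Bishop–Gromov and Bonnet–Myers theorems and applications to isoperimetry. arXiv:2405.08918
- Brendle S, Schoen R (2008) Classification of manifolds with weakly 1/4-pinched curvatures. *Acta Math* 200:1–13
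- Chen BL, Tang SH, Zhu XP (2012) Complete classification of compact four-manifolds with positive isotropic curvature. *J Differ Geom* 91:41–80
- Chen BY (1971) On the total curvature of immersed manifolds, I. *Am J Math* 93:148–162
- Chodosh O, Li C (2026) Immersions with small normal curvature. arXiv:2602.15728
- Dutta A, Dey R, Sargsyan D, Cabrera J (2026) Bias-corrected maximum-likelihood estimation of intrinsic dimension. arXiv:2612.38040
- Federer H (1969) Geometric measure theory. Springer, Berlin
- Ferus D (1980) Symmetric submanifolds of Euclidean space. *Math Ann* 247:81–93
- Gu JR, Xu HW (2012) The sphere theorems for manifolds with positive scalar curvature. *J Differ Geom* 92:507–545
- Hamilton RS (1997) Four-manifolds with positive isotropic curvature. *Commun Anal Geom* 5:1–92
- Houle ME (2013) Dimensionality, discriminability, density & distance distributions. In: 13th International conference on data mining workshops. IEEE, pp 468–473
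- Karp L, Pinsky M (1989) Volume of a small extrinsic ball in a submanifold. *Bull Lond Math Soc* 21:87–92
- Kobayashi O (1987) Scalar curvature of a metric with unit volume. *Math Ann* 279:253–265
- Lawson HB, Simons J (1973) On stable currents and their application to global problems in real and complex geometry. *Ann Math* 98:427–450
- Levina E, Bickel PJ (2004) Maximum likelihood estimation of intrinsic dimension. In: Neural information processing systems, pp 777–784
- Matsushima Y (1957) Sur les espaces homogènes kählériens d'un groupe de Lie réductif. *Nagoya Math J* 11:53–60
- Morgan J, Tian G (2007) Ricci flow and the Poincaré conjecture. American Mathematical Society, Providence
- Onti CR, Vlachos T (2022) Homology vanishing theorems for pinched submanifolds. *J Geom Anal* 32
- Petrunin A (2024) Gromov's tori are optimal. *Geom Funct Anal* 34. arXiv:2304.00886
- Schoen R, Yau ST (1979) On the structure of manifolds with positive scalar curvature. *Manuscr Math* 28:159–183
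- Shen Y, Ye R (1997) On the geometry and topology of manifolds of positive bi-Ricci curvature. arXiv:dg-ga/9708014
- Vlachos T (2026) Geometric and topological rigidity of pinched submanifolds in Riemannian manifolds. arXiv:2602.17246
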